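# The Jacobian Spectrum of a Wide Gaussian ResNet of Depth $D$ Has a Transition at $\sqrt D$ Skip Connections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many skip connections a residual network needs for its input-output Jacobian at initialization to have the universal spectrum found by Tarnowski et al. We split $D$ nonlinear layers of width $N$, with Gaussian weights, into $L$ equal residual blocks, fix the effective cumulant $c>0$, and let $N,L\to\infty$. For ReLU without biases and $D=O(N^2)$, the universal law appears if and only if $L\gg\sqrt D$. For $D\gg N^2$ the threshold is sharp and lies at $L=5D/(2N\log(D/N^2))$. At $L\asymp\sqrt D\ll N$ we find a two-parameter law governed by the Lambert function. When $N\gg(D/L)\log N$, we also compute the limiting condition number, which is bounded exactly when $L\gtrsim\sqrt D$. The same two-parameter family describes other piecewise smooth Lipschitz activations, under a non-degeneracy condition and at sufficiently large width. These results follow from a classification of the limiting spectra for independent, individually small, rotationally invariant branches of bounded total strength, valid at any ratio of depth to width.

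## I. Introduction

A network has dynamical isometry when the singular values of its input-output Jacobian stay of order one however deep it is [2]. Gaussian feedforward networks lack this property, because the variance of their squared singular values grows linearly with depth [3]. Skip connections [4] restore it. Tarnowski, Warchoł, Jastrzębski, Tabor and Nowak [1] found that if the strength of each residual branch is inversely proportional to the number of branches, the Jacobian has a universal limiting spectrum. This spectrum depends on a single number, the effective cumulant $c$.

They also remark that a skip connection may bypass several layers, in which case one should count skip connections rather than layers. This cannot hold without limit, since a long branch is itself a deep feedforward network. We therefore ask how sparse the skip connections can be, and what replaces the universal law when they are too sparse.

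### A. Related work

The spectra in [1] and in the related work [5] are derived for branches of fixed depth, with the width sent to infinity first. Initializations for multilayer branches are studied in [6], and freeness of feedforward Jacobian factors at fixed depth is proved in [7]. The law of [1] is that of free multiplicative Brownian motion, whose support was found by Biane [8]. Banna, Capitaine and Cébron [9] proved norm convergence for Brownian motions on $GL(N,\mathbb C)$. Limit theorems for free multiplicative convolution are developed in [10], and unitary matrix models with jumps in [11]. Our limits are infinitely divisible in the sense of [10]. We identify which ones residual products reach, and prove convergence of the bulk and of both edges in joint limits.

For a single long branch, Hanin and Nica [12] found the log-normal norm fluctuations and the sign symmetry that we use. The Lambert law of Sec. III C is due to Sakuma and Yoshida [13], in the setting of free variables. Local statistics of long Gaussian products are studied in [14, 15]. Huang and Hanin [16] study the top singular value of a *sum* of such products.

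Our proofs borrow the trace polynomial method of [17] and the use of rank-one spherical integrals from [18].

### B. Our results

We show that the effective cumulant is the total mass of a measure, and that this measure determines the spectrum. The law of [1] corresponds to a point mass at zero. Theorem 1 gives all the other limits, for independent rotationally invariant branches that satisfy the smallness condition (4). Theorem 2 gives the extreme singular values when no branch has an outlier of its own.

We then compute the measure for Gaussian branches of depth $m=D/L$. When $m\ll N$, the squared Frobenius norm of a branch is carried by a fraction of about $1/m$ of the directions. The squared singular values in those directions are of order $cm/L$. They stop being small at $m\asymp L$, that is, at $L\asymp\sqrt D$. Theorem 5 and Corollary 6 make this precise for bias-free ReLU networks, and also treat $m\gtrsim N$. Theorem 7 treats other non-degenerate activations at sufficiently large width.

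### C. Structure of the paper

Sec. II defines the model. Sec. III derives the general spectral equation and describes a single long branch. Sec. IV counts the skip connections, and Sec. V considers rescaling the branches. We end with a short discussion. The appendices contain the proofs concerning spectral edges, ReLU branches and general activations.

## II. The model

The network has width $N$ and $L$ blocks. The branch of each block has $m$ nonlinear layers, so $D=mL$:

$$h^{l,1}=W^{l,1}x^{l-1}+b^{l,1},\qquad h^{l,j}=W^{l,j}\phi(h^{l,j-1})+b^{l,j},\qquad x^l=x^{l-1}+\alpha_lW^{l,m+1}\phi(h^{l,m}).\tag{1}$$

Each branch ends with a linear layer, as in [4] but unlike [1]. All weights and biases are independent centered Gaussians. The weights have variance $\sigma_W^2/N$ for $j\le m$ and $1/N$ for $j=m+1$, and the biases have variance $\sigma_b^2$. The input $x^0\ne0$ is deterministic. With $\Delta^{l,j}=\operatorname{diag}\phi'(h^{l,j})$, the Jacobian is

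$$J=(1+X_L)\cdots(1+X_1),\qquad X_l=\alpha_lW^{l,m+1}\Delta^{l,m}W^{l,m}\cdots\Delta^{l,1}W^{l,1}.\tag{2}$$

By the *ReLU network* we mean the case $\phi(x)=\max(x,0)$, $\sigma_W^2=2$, $\sigma_b=0$ and $\alpha_l^2=c/L$.

We write $\operatorname{tr}=\frac1N\operatorname{Tr}$ and $\|X\|_2^2=\operatorname{tr}X^\top X$. The operator norm is $\|X\|$, and $\kappa(J)=\|J\|\,\|J^{-1}\|$. The *spectrum* is the empirical eigenvalue distribution of $JJ^\top$, and its convergence always means weak convergence in probability. "With high probability" means with probability tending to one.

### A. Relevance of the cumulant measure

Define a measure $\rho_N$ on $[0,\infty)$ by

$$\int f\,d\rho_N=\sum_{l=1}^L\mathbb E\operatorname{tr}\big[X_l^\top X_l\,f(X_l^\top X_l)\big].\tag{3}$$

Its mass is the effective cumulant of [1], and it records which squared singular values carry that mass. Put $\epsilon_l=\operatorname{tr}\min(X_l^\top X_l,1)$. We work under the condition

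$$\sup_N\rho_N([0,\infty))<\infty,\qquad\sum_l\mathbb E\,\epsilon_l^2\to0.\tag{4}$$

The second requirement says that no single block has a macroscopic effect. Convergence of $\rho_N$ is understood vaguely on $[0,\infty)$, so mass may escape to infinity.

## III. Spectral properties of the Jacobian

### A. Spectral analysis

A real random matrix $X$ is *bi-invariant* if $UXV$ has the law of $X$ for all orthogonal $U,V$. For a law $\mu$ on $[0,\infty)$ with Green's function $G$, put

$$\psi_\mu(z)=zG(z)-1=\int\frac{\lambda}{z-\lambda}\,\mu(d\lambda).$$

For a finite measure $\rho$ on $[0,\infty)$, put

$$A_\rho(w)=\int\frac{\rho(dt)}{1-tw},\qquad z_\rho(\theta)=\frac{1+\theta}{\theta}\exp\Big[(1+2\theta)A_\rho\big(\theta(1+\theta)\big)\Big].\tag{5}$$

**Theorem 1.** *Let $X_1,\dots,X_L$ be independent bi-invariant $N\times N$ matrices satisfying (4), where $L=L(N)$ is arbitrary and $N\to\infty$. Let $J=(1+X_L)\cdots(1+X_1)$. The spectrum converges if and only if $\rho_N$ converges. If $\rho_N\to\rho$, the limit is the unique law $\mu_\rho$ such that*

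$$\psi_{\mu_\rho}(z_\rho(\theta))=\theta\qquad(-1<\theta<0).$$

*Every finite $\rho$ occurs, and $\rho\mapsto\mu_\rho$ is injective. Each $\mu_\rho$ lives on $(0,\infty)$ and is invariant under $\lambda\mapsto1/\lambda$.*

In terms of the Green's function, the equation reads

$$G=(zG-1)\exp\Big[(1-2zG)\,A_\rho\big(zG(zG-1)\big)\Big].\tag{6}$$

For $\rho=c\delta_0$ we have $A_\rho\equiv c$, and (6) is the equation of [1]. For $\rho=0$ we get $\mu_\rho=\delta_1$.

The proof uses the following consequence of asymptotic freeness [19]. Take independent Haar orthogonal matrices, and bounded deterministic diagonal matrices whose joint moments converge. Then the normalized trace of any word in these matrices and their transposes converges in probability to a constant.

*Proof.* In the first three steps we assume that $\rho_N\to\rho$ and that $\|X_l\|^2\le K$ for a constant $K$.

*Step 1: one block.* Fix $n$, and let $\mathcal V_n$ be the span of the monomials $p_{j_1}\cdots p_{j_r}$ with $\sum j_i=n$. We evaluate them at a matrix $M\ge0$ by setting $p_j=\operatorname{tr}M^j$. Let $Y=1+U\Sigma V$, with $U,V$ independent Haar matrices and $\Sigma$ diagonal, and put $a_j=\operatorname{tr}\Sigma^{2j}$.

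For $F\in\mathcal V_n$, the average $\mathbb E_{U,V}F(YMY^\top)$ is a symmetric polynomial in the eigenvalues of $M$, homogeneous of degree $n$. It is also a symmetric polynomial of degree at most $n$ in the entries of $\Sigma^2$. For $N\ge n$ it therefore equals $(\mathcal K_NF)(M)$, where

$$\mathcal K_N=1+\sum_{1\le|\nu|\le n}a_\nu Q_{N,\nu}.\tag{7}$$

Here $\nu$ runs over partitions, $a_\nu=\prod_i a_{\nu_i}$, and the operators $Q_{N,\nu}$ on $\mathcal V_n$ are uniquely determined.

These operators converge as $N\to\infty$. To see this, let $M$ and $\Sigma^2$ be diagonal, each with $n$ distinct positive entries repeated in asymptotic proportions $1/n$. Then $(\mathcal K_NF)(M)$ converges by asymptotic freeness. The limiting vectors $(a_1,\dots,a_n,p_1,\dots,p_n)$ fill an open set. So finitely many of them determine the coefficients in (7) through a linear system whose matrix has an invertible limit. We write $Q_j$ for the limit of $Q_{N,(j)}$.

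*Step 2: the linear terms.* Take $X=\sqrt t\,uv^\top$, with $u,v$ independent uniform unit vectors. Then $a_j=t^j/N$, so $N(\mathcal K_N-1)\to Q(t):=\sum_jt^jQ_j$. Moreover

$$Y^\top Y-1=BCB^\top,\qquad B=(u,v),\qquad C=\begin{pmatrix}0&\sqrt t\\ \sqrt t&t\end{pmatrix}.$$

For bounded $M$ with convergent moments, $B^\top M^jB\to p_j1_2$ boundedly in probability. Let $\psi(z)=\sum_{j\ge1}p_jz^{-j}$. Then, coefficientwise in $1/z$,

$$\frac{\det(z-YMY^\top)}{\det(z-M)}=\det\big(1_2-CB^\top M(z-M)^{-1}B\big)\to\det(1_2-\psi C)=1-t\psi(1+\psi).$$

Each $p_j$ changes by $O(1/N)$, so $Q(t)$ acts on products as a derivation. Taking logarithms gives

$$\sum_{j\ge1}\frac{Q(t)p_j}{jz^j}=f_t(\psi(z)),\qquad f_t(\theta):=-\log\big(1-t\theta(1+\theta)\big).\tag{8}$$

Hence $Q(t)\psi=-z\psi'f_t'(\psi)$. For $p_1>0$, let $z(\theta)$ be the formal inverse of $\psi$. Applying $Q(t)$ to $\psi(z(\theta))=\theta$ gives

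$$Q(t)\log\big(\theta z(\theta)\big)=f_t'(\theta).$$

The first $n$ Taylor coefficients of $\log(\theta z(\theta))$ are coordinates for $(p_1,\dots,p_n)$ on $\{p_1>0\}$. In these coordinates the $Q_j$ are constant vector fields. In particular, they commute.

*Step 3: many blocks.* Let $\bar{\mathcal K}_l$ be the average of (7) over the singular values of $X_l$, so that $\mathbb EF(JJ^\top)=(\bar{\mathcal K}_1\cdots\bar{\mathcal K}_LF)(1)$. Since $a_j=O(\epsilon_l)$, we have, uniformly in $l$,

$$\bar{\mathcal K}_l=\exp\Big(\sum_j\mathbb E\operatorname{tr}(X_l^\top X_l)^j\,Q_j\Big)+o(1)\,\mathbb E\epsilon_l+O(\mathbb E\epsilon_l^2).$$

By (4), $\sum_l\mathbb E\epsilon_l$ is bounded and the errors sum to $o(1)$. The product therefore tends to $\exp\int Q(t)\,t^{-1}\rho(dt)$.

This operator is composition with a flow, which adds $(1+2\theta)A_\rho(\theta(1+\theta))$ to $\log(\theta z(\theta))$. The flow starts at $M=1$, where $z(\theta)=(1+\theta)/\theta$, so it ends at $z_\rho$. Taking $F=p_j$ and $F=p_j^2$ shows that each moment of the spectrum converges in $L^2$ to a constant.

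The function $\theta z_\rho(\theta)$ is analytic and nonzero at $0$. So the limiting moments grow at most exponentially and determine a compactly supported law $\mu_\rho$. The identity $\psi_{\mu_\rho}(z_\rho(\theta))=\theta$ holds near $0$. It extends analytically to $(-1,0)$, where $z_\rho<0$.

*Step 4: removing the bound.* Choose $K$ with $\rho(\{K\})=0$, and set to zero all squared singular values of the $X_l$ that exceed $K$. This restricts $\rho_N$ to $[0,K]$. It changes $J$ by a matrix of expected rank $O(N/K)$. By interlacing, the distribution function of the spectrum changes by $O(1/K)$ in expected supremum norm.

The limits of the truncated models thus form a Cauchy family in the Lévy metric as $K\to\infty$, and the original spectrum converges to their limit $\mu_\rho$. The identity on $(-1,0)$ passes to this limit.

The identity determines $\psi_{\mu_\rho}$ on an interval, and hence determines $\mu_\rho$. Letting $\theta\to-1$ shows that there is no atom at $0$. Conversely, $\psi_{\mu_\rho}$ is strictly monotone on $(-\infty,0)$, so $\mu_\rho$ determines $A_\rho$ on $(-\frac14,0)$ and hence $\rho$. This injectivity, together with vague compactness, gives the "only if" part.

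Inverting $\lambda$ replaces $\psi(z)$ by $-1-\psi(1/z)$. The symmetry therefore follows from $z_\rho(-1-\theta)=1/z_\rho(\theta)$.

Finally, given $\rho$, let $\rho'$ be its translate by $1/N$. Take $L=N^3$ and $X_l=\sqrt{t_l}\,u_lv_l^\top$, where $t_l$ has law $N^{-2}t^{-1}\rho'(dt)$ on $(0,\infty)$ and equals $0$ otherwise. Then (4) holds and $\rho_N=\rho'\to\rho$. ∎

### B. Extreme singular values

Dynamical isometry concerns all singular values, and weak convergence does not control the extreme ones. The following theorem, proved in Appendix A, does.

**Theorem 2.** *In the setting of Theorem 1, let $\rho_N\to\rho\ne0$ with $t_*=\max\operatorname{supp}\rho<\infty$. Suppose that for each $\delta>0$ we have $\max_l\|X_l\|^2\le t_*+\delta$ with high probability. Then $\|J\|^2$, $\|J^{-1}\|^2$ and $\kappa(J)$ all converge in probability to*

$$E_\rho=\max\operatorname{supp}\mu_\rho=\inf\{z_\rho(\theta):\theta>0,\ t_*\theta(1+\theta)<1\}.\tag{9}$$

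The value $t_*$ may exceed $1$, so the branches need not be contractions. For $\rho=c\delta_0$, formula (9) gives the edge $(1+c+\sqrt{c(2+c)})e^{\sqrt{c(2+c)}}$ computed in [1].

### C. Signal propagation along a ReLU branch

The matrices in (2) are coupled through the forward pass. For ReLU, the sign symmetry of [12] removes this coupling exactly.

**Lemma 3.** *In the ReLU network, the $X_l$ are independent copies of $\sqrt{c/L}\,\Pi$, where*

$$\Pi=W^{m+1}\Delta^mW^m\cdots\Delta^1W^1\tag{10}$$

*and the diagonal entries of the $\Delta^j$ are fair Bernoulli variables, independent of each other and of the weights. In particular, the $X_l$ are bi-invariant.*

*Proof.* Condition on the earlier blocks. The input $x$ of the current block is almost surely nonzero. Let $S_1,\dots,S_m$ be independent uniform diagonal sign matrices, and put $S_0=S_{m+1}=1$. Replacing $W^j$ by $S_jW^jS_{j-1}$ preserves the law of the weights.

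The signs cancel in the product (10), while the $j$-th pre-activation becomes $S_jW^j\Delta^{j-1}\cdots\Delta^1W^1x$. Given the $W$'s and $S_1,\dots,S_{j-1}$, its signs are uniform. The only exception is when an earlier $\Delta^i$ vanishes. In that case $\Pi=0$, and the later $\Delta$'s may be drawn afresh. The conditional law of $X_l$ is thus the stated one, whatever the earlier blocks are. ∎

Let $P=\Pi^\top\Pi$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_N$. For a unit vector $v$,

$$R:=|\Pi v|^2\overset{d}{=}\xi_0\xi_1\cdots\xi_m.\tag{11}$$

The factors are independent, and $\xi_0=\chi_N^2/N$. The others are copies of $\xi=\frac2N\sum_{i\le N}\max(g_i,0)^2$, with $g_i$ independent standard normal variables. Since $\mathbb E\xi=1$ and $\operatorname{Var}\xi=5/N$,

$$\mathbb E\operatorname{tr}P=1,\qquad\mathbb E(\operatorname{tr}P)^2\le\mathbb ER^2\le e^{5(m+1)/N}.\tag{12}$$

Let $T$ be a size-biased eigenvalue of $P$, defined by $\mathbb Ef(T)=\mathbb E\operatorname{tr}[Pf(P)]$. Then

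$$\rho_N=c\cdot\operatorname{Law}(cT/L).\tag{13}$$

Let $\eta$ be the law with moments $(k+1)^{k-1}/k!$. By [13], it has a density, its support is $[0,e]$, and

$$\int\frac{\eta(dt)}{1-tw}=e^{-W_0(-w)}\qquad(w<1/e),$$

where $W_0$ is the principal branch of the Lambert function. Finally, put $\omega_N=\mathbb E\,\xi\log\xi$.

**Proposition 4.** *Let $N\to\infty$, with $m=m(N)\ge1$. Then $\omega_N\sim5/(2N)$, and:*

1. *If $m=O(N)$, then $T/m$ is tight in $(0,\infty)$.*
2. *If $m\to\infty$ and $m=o(N)$, then $T/(2m)$ converges in law to $\eta$.*
3. *If $m\log N=o(N)$, then for each $\delta>0$ the probability that $\|P\|>(e+\delta)(2m+2)$ decays faster than any power of $N$.*
4. *If $m/N\to\infty$, then $(\log(T/N)-m\omega_N)/\sqrt{5m/N}$ converges in law to a standard normal variable.*
5. *If $L\to\infty$ and $c$ is fixed, then the ReLU network satisfies (4).*

The proof is in Appendix B.

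## IV. Counting the skip connections

For $0\le\gamma<\infty$, let $\mu_{c,\gamma}$ be the law $\mu_\rho$ with $\rho=c\cdot\operatorname{Law}(\gamma t)$ and $t\sim\eta$. For this measure (5) becomes

$$z_{c,\gamma}(\theta)=\frac{1+\theta}{\theta}\exp\Big[c(1+2\theta)\,e^{-W_0(-\gamma\theta(1+\theta))}\Big].\tag{14}$$

The universal law of [1] is $\mu_{c,0}$, and we set $\mu_{c,\infty}=\delta_1$. For finite $\gamma$, the law has mean $e^c$ and variance $c(2+\gamma)e^{2c}$.

### A. ReLU networks at any ratio of depth to width

**Theorem 5.** *Consider the ReLU network with fixed $c>0$, and let $N,L\to\infty$.*

*(a) Suppose $m=O(N)$. The spectrum tends to $\mu_{c,0}$ if and only if $m/L\to0$. It tends to $\delta_1$ if and only if $m/L\to\infty$.*

*(b) Suppose $m=o(N)$ and $2cm/L\to\gamma<\infty$. Then the spectrum tends to $\mu_{c,\gamma}$. If also $m\log N=o(N)$, then $\|J\|^2$, $\|J^{-1}\|^2$ and $\kappa(J)$ tend in probability to*

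$$E(c,\gamma)=\inf\{z_{c,\gamma}(\theta):\theta>0,\ e\gamma\theta(1+\theta)<1\}.$$

*(c) Suppose $m/N\to\infty$ and*

$$\frac{\log(L/N)-m\omega_N}{\sqrt{5m/N}}\to y\in[-\infty,\infty].$$

*Then the spectrum tends to $\mu_{c\Phi(y),0}$, where $\Phi$ is the standard normal distribution function.*

*Proof.* By Lemma 3 and Proposition 4(5), Theorem 1 applies, with $\rho_N$ given by (13).

In case (a), Proposition 4(1) shows that $cT/L$ tends to $0$, or to $\infty$, exactly when $m/L$ does. In case (c), Proposition 4(4) gives $\mathbb P(cT/L\le t)\to\Phi(y)$ for every $t>0$, so $\rho_N\to c\Phi(y)\delta_0$. In case (b), the limit of $\rho_N$ follows from Proposition 4(1) if $\gamma=0$, and from Proposition 4(2) if $\gamma>0$.

It remains to check the hypothesis of Theorem 2 with $t_*=e\gamma$. When $L\le N^3$, it follows from Proposition 4(3) and a union bound. When $L>N^3$, Markov's inequality and (12) give

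$$\mathbb P\big(\max_l\|X_l\|^2>\delta\big)\le L\Big(\frac{cN}{\delta L}\Big)^2\mathbb E(\operatorname{tr}P)^2=O(1/N).\qquad∎$$

The two transitions are of different kinds. In (b), the shape of the spectrum changes. In (c), the shape remains universal, but only a fraction $\Phi(y)$ of the cumulant is effective.

**Corollary 6.** *Consider the ReLU network with fixed $c>0$, and let $N,L\to\infty$.*

*If $D=O(N^2)$, the spectrum tends to $\mu_{c,0}$ if and only if $L/\sqrt D\to\infty$. It tends to $\delta_1$ if and only if $L/\sqrt D\to0$.*

*If $D/N^2\to\infty$, put*

$$L_*=\frac{5D}{2N\log(D/N^2)}.$$

*For fixed $\delta>0$, the spectrum tends to $\mu_{c,0}$ if $L\ge(1+\delta)L_*$, and to $\delta_1$ if $L\le(1-\delta)L_*$.*

*Proof.* Passing to subsequences, we may assume that $\tau=m/N$ is either bounded or divergent.

Let $D=O(N^2)$. For bounded $\tau$, use Theorem 5(a) and $m/L=D/L^2$. For divergent $\tau$, both $L/N$ and $L/\sqrt D$ tend to $0$, and (c) applies with $y=-\infty$.

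Let $D/N^2\to\infty$. We have $\log(D/N^2)=\frac52\tau L/L_*$. For bounded $\tau$, this gives $L/L_*\to\infty$. Also $m/L=\tau^2N^2/D\to0$, so (a) applies. For divergent $\tau$,

$$\log(L/N)-m\omega_N=\tfrac52\tau\,\big(L/L_*-1+o(1)\big),$$

so (c) applies with $y=\pm\infty$. ∎

The limit $\delta_1$ should not be read as perfect isometry. We always have $\mathbb E\operatorname{tr}JJ^\top=(1+c/L)^L\to e^c$. In this phase the excess over $1$ is carried by a vanishing fraction of the directions or of the initializations.

### B. The crossover law is shared by other activation functions

Let $\phi$ be Lipschitz, and continuously differentiable outside a finite set. Let $|x^0|^2=\bar q^0N$, and let $g$ be standard normal. The mean field recursion [20] for (1) is

$$q^{l,1}=\sigma_W^2\bar q^{\,l-1}+\sigma_b^2,\qquad q^{l,j+1}=\sigma_W^2\,\mathbb E\phi^2(\sqrt{q^{l,j}}g)+\sigma_b^2,\qquad\bar q^{\,l}=\bar q^{\,l-1}+\alpha_l^2\,\mathbb E\phi^2(\sqrt{q^{l,m}}g).$$

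Put $d^{l,j}=\phi'(\sqrt{q^{l,j}}g)^2$. We choose $\alpha_l$ and define $V_l$ by

$$\alpha_l^2\prod_{j=1}^m\sigma_W^2\,\mathbb Ed^{l,j}=\frac cL,\qquad V_l=\sum_{j=1}^m\frac{\mathbb E(d^{l,j})^2}{(\mathbb Ed^{l,j})^2}.$$

We assume that every $q^{l,j}$ is positive, and that $\mathbb Ed^{l,j}$ is bounded away from zero uniformly in $l,j,m,L$. This lower bound is automatic for ReLU, leaky ReLU and SELU. For tanh, hard tanh and sigmoid, it holds as long as the $q^{l,j}$ stay bounded. It implies $m\le V_l\le Cm$ for a constant $C$.

**Theorem 7.** *Under these assumptions, fix $c>0$ and let $L\to\infty$, with $cV_l/L\to\gamma\in[0,\infty]$ uniformly in $l$. If $N$ grows sufficiently fast relative to $m$ and $L$, the spectrum tends to $\mu_{c,\gamma}$.*

The proof is in Appendix C. Since $V_l\asymp m$, the transition is again at $L\asymp\sqrt D$. At fixed $c$, the activation enters only through $\gamma$. For example, leaky ReLU with slope $a$ has $V_l=2m(1+a^4)/(1+a^2)^2$.

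## V. Comment on rescaling the branches

One might try to compensate for having too few skip connections by letting $c$ depend on the architecture.

**Proposition 8.** *In the ReLU network, let $N\to\infty$ and $m=o(N)$, and let $c=c_N$ be arbitrary. If $c_Nm/L\to\infty$, then $\kappa(J)\to\infty$ in probability.*

*Proof.* By (12), $\operatorname{tr}P\to1$ in probability. Also,

$$\mathbb P(\|P\|\le\delta m)\le\mathbb P(\operatorname{tr}P<\tfrac12)+2\,\mathbb P(T\le\delta m).$$

So Proposition 4(1) gives $\|X_1\|\to\infty$ in probability. The matrix $X_1$ has a kernel with probability at least $1-2^{-N}$, and then $\kappa(1+X_1)\ge\|X_1\|-1$.

Write $J=J'(1+X_1)$, and let $u_\pm$ be orthonormal left singular vectors of $1+X_1$ for its largest and smallest singular values. Then

$$\kappa(J)\ge\kappa(1+X_1)\,\frac{|J'u_+|}{|J'u_-|}.$$

The quadratic form $J'^\top J'$ is independent of $X_1$, and its law is rotation invariant. Restrict it to the plane spanned by $u_\pm$. Its top eigendirection there makes a uniformly distributed angle $\vartheta$ with $u_+$, and the last ratio is at least $|\cos\vartheta|$. ∎

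Together with Theorem 5(b), this shows that for fixed $c$ and $m\log N=o(N)$, the condition number is bounded in probability exactly when $\sqrt D=O(L)$.

If $L\ll\sqrt D$ and $m=o(N)$, a bounded condition number forces $c_N\to0$. In that case

$$\mathbb E\|J-1\|_2^2=(1+c_N/L)^L-1\to0.$$

Rescaling therefore helps only by asymptotically switching the branches off, as the zero initialization of [6] does exactly.

## VI. Synopsis and discussion

The universal spectrum of [1] is one member of a family of inversion-symmetric laws, indexed by finite measures and described by equation (6). Long branches move the measure away from the origin. In wide Gaussian networks this happens at about $\sqrt D$ skip connections. At that scale, matching the effective cumulant no longer makes the spectra for different activations agree. One must also match $\gamma$, which involves the fourth moment of $\phi'$.

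Several cases remain open. For $m\asymp L\asymp N$ we have located the transition but not identified the limiting law. We have computed the limiting condition number only for ReLU with $m\log N=o(N)$. Our network results assume blocks of equal depth at initialization, and make no claim about training.

## Appendix A: Edges of the spectrum

We prove Theorem 2. Write $\mu=\mu_\rho$, $\psi=\psi_\mu$ and $E=\max\operatorname{supp}\mu$. By Theorem 1 and the symmetry of $\mu$, both $\|J\|^2$ and $\|J^{-1}\|^2$ are asymptotically at least $E$. It remains to prove formula (9) and the upper bounds.

**1. The edge of $\mu$.** The function $\psi$ maps $(E,\infty)$ decreasingly onto an interval $(0,\theta_*)$. Its inverse is real analytic and agrees with $z_\rho$ near $0$. So $A_\rho$ continues analytically along $(0,\theta_*(1+\theta_*))$.

By Pringsheim's theorem, a power series with nonnegative coefficients is singular at its radius of convergence, which for $A_\rho$ is $1/t_*$. Hence every $\theta\in(0,\theta_*)$ satisfies $t_*\theta(1+\theta)<1$ and $\psi(z_\rho(\theta))=\theta$. Moreover $z_\rho(\theta)\downarrow E$ as $\theta\uparrow\theta_*$.

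If $(0,\theta_*)$ is the whole range in (9), the formula follows. Otherwise $z_\rho'(\theta_*)=0$, since $\psi$ cannot be continued analytically through $E$. The function $\log z_\rho$ is convex, so $\theta_*$ is then its minimum, and (9) follows again.

Fix $\theta\in(0,\theta_*)$ and put $w=\theta(1+\theta)$. Choose $K>t_*$ with $Kw<1$, and truncate the $X_l$ at $K$ as in Step 4 of Theorem 1. With high probability this changes nothing. With $a_l=\|X_l\|_2^2$, we now have $\sum_l\mathbb Ea_l=O(1)$ and $\sum_l\mathbb Ea_l^2\to0$. Limits of random quantities below are in probability.

**2. The squares are small: $\max_l\|X_l^2\|\to0$.** Condition on the singular values. We may assume that $\max_la_l=o(1)$ and $\sum_la_l\le N$.

Fix $\delta>0$. Blocks with $\|X_l\|\le\delta$ have $\|X_l^2\|\le\delta^2$. There are at most $N^2/\delta^2$ other blocks, and each has $r=o(N)$ singular values above $\delta$. For such a block,

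$$\|X_l^2\|=\|\Sigma O\Sigma\|\le K\|O_{[r]}\|+2\delta\sqrt K,$$

where $O$ is Haar distributed and $O_{[r]}$ is its $r\times r$ corner. A $\frac14$-net and the spherical cap bound give $\mathbb P(\|O_{[r]}\|>\delta)\le9^{2r}e^{-N\delta^2/8}$. A union bound proves the claim.

It follows that for each fixed real $\zeta$, the inverses $(1+\zeta X_l)^{-1}=(1-\zeta X_l)(1-\zeta^2X_l^2)^{-1}$ exist and are uniformly bounded with high probability.

**3. The determinants are negligible.** We claim that for fixed real $\zeta$,

$$\frac1N\sum_l\log|\det(1+\zeta X_l)|\to0.\tag{A1}$$

Given the singular values $s_i$ of $X_l$, the variable $\operatorname{tr}X_l$ is centered with variance $a_l/N^2$, and $\|X_l^2\|_2^2$ has mean $a_l^2$.

Next, $\operatorname{Tr}X_l^2=\sum_{i,j}s_is_jO_{ij}O_{ji}$. In its square, a term has nonzero mean only if the four row indices are equal in pairs. There are three such pairings, and $\mathbb EO_{11}^4\le3/N^2$. So the second moment is at most $9a_l^2$.

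Consequently $\sum_l\operatorname{tr}X_l\to0$ and $\sum_l|\operatorname{tr}X_l^2|\to0$. Also

$$\sum_l\mathbb E\,\|X_l\|_2\|X_l^2\|_2\le\sum_l\mathbb Ea_l^{3/2}\to0.\tag{A2}$$

By part 2, we may expand $\operatorname{tr}\log(1+\zeta X_l)$ in powers of $\zeta$. Since $|\operatorname{tr}X^k|\le\|X\|_2\|X^2\|_2\|X^{k-3}\|$, the terms with $k\ge3$ sum to $O(\|X_l\|_2\|X_l^2\|_2)$. This proves (A1).

**4. One factorization for $J$ and for $J^{-1}$.** Let $Y=1+X$, and put

$$B_\zeta=(1+\zeta X)^\top(1+\zeta X)-wX^\top X.$$

Expanding both sides verifies that

$$1-\theta(Y^\top Y-1)=B_{-\theta},\qquad Y^\top\big[1-\theta(Y^{-\top}Y^{-1}-1)\big]Y=B_{1+\theta}.$$

Further, $B_\zeta=(1+\zeta X)^\top(1-w\hat X^\top\hat X)(1+\zeta X)$, where

$$\hat X=X(1+\zeta X)^{-1}=X-\zeta X^2(1+\zeta X)^{-1}.$$

By part 2 and $Kw<1$, the middle factors are uniformly positive definite with high probability. Replacing $\hat X$ by $X$ changes $\operatorname{tr}\log(1-w\hat X^\top\hat X)$ by $O(\|X\|_2\|X^2\|_2)$. Finally, $-\sum_l\operatorname{tr}\log(1-wX_l^\top X_l)$ has variance $O(\sum_l\mathbb Ea_l^2)$, and its mean tends to

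$$H(\theta):=\int f_t(\theta)\,t^{-1}\rho(dt).$$

Now take either $Z_l=1+X_l$ for all $l$, or $Z_l=(1+X_l)^{-1}$ for all $l$. In both cases the matrices $1-\theta(Z_l^\top Z_l-1)$ are all positive definite with high probability. By (A1) and (A2),

$$-\frac1N\sum_l\log\det\big(1-\theta(Z_l^\top Z_l-1)\big)\to H(\theta).\tag{A3}$$

**5. An upper bound on a spherical average.** Let $v$ be a uniform unit vector and $g$ a standard Gaussian vector. Use $x\le e^{x-1}$, and then Jensen's inequality in $|g|^2$:

$$\mathbb E_v|Z_lv|^{\theta N}\le\mathbb E_g\,e^{\frac\theta2\langle g,(Z_l^\top Z_l-1)g\rangle}=\det\big(1-\theta(Z_l^\top Z_l-1)\big)^{-1/2}.$$

Let $Z$ be $J$ or $J^{-1}$, according to the choice of the $Z_l$. Conjugating its factors by independent Haar matrices preserves their joint law. Averaged over these rotations, $\mathbb E_v|Zv|^{\theta N}$ equals $\prod_l\mathbb E_v|Z_lv|^{\theta N}$.

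Put $k=\lfloor\theta N/2\rfloor$. By (A3) and the inequalities of Markov and Hölder, for each $\delta>0$ we have with high probability

$$\frac2N\log\mathbb E_v|Zv|^{2k}\le H(\theta)+\delta.\tag{A4}$$

**6. An outlier contradicts this bound.** Let $\lambda_i$ be the eigenvalues of $Z^\top Z$, whose empirical law tends to $\mu$. Gaussian integration gives

$$\mathbb E_v|Zv|^{2k}=\frac{k!\,\Gamma(N/2)}{\Gamma(N/2+k)}\,[s^k]\prod_i(1-s\lambda_i)^{-1/2}.$$

Fix $z>z_\rho(\theta)$, and suppose that $\lambda_1\ge z$. Replace $\lambda_1$ by $z$ and every other $\lambda_i$ by $\lambda_i'=\min(\lambda_i,E)$. This can only decrease the average.

Write $\prod_{i\ge2}(1-s\lambda_i')^{-1/2}=\sum_jC_js^j$. Since $\binom{2j}{j}4^{-j}\ge1/(2j+1)$, the coefficient of $s^k$ above is at least

$$\frac{z^k}{2k+1}\sum_{j\le k}C_jz^{-j}.$$

Once normalized, the weights $C_jz^{-j}$ form a probability distribution on the integers $j\ge0$. Its mean is

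$$\frac12\sum_{i\ge2}\frac{\lambda_i'}{z-\lambda_i'}=\frac N2\big(\psi(z)+o(1)\big).$$

As $\psi(z)<\theta$, Markov's inequality places a fixed positive fraction of the weight on $j\le k$. By Stirling's formula, the left side of (A4) is therefore at least $I(\theta,z)-o(1)$, where

$$I(\theta,z)=\theta\log z-\int\log(1-\lambda/z)\,\mu(d\lambda)+\theta\log\theta-(1+\theta)\log(1+\theta).$$

We have $z\,\partial_zI=\theta-\psi(z)$ and $\partial_\theta I=\log\frac{\theta z}{1+\theta}$. Hence $\frac{d}{d\theta}I(\theta,z_\rho(\theta))=H'(\theta)$. Both functions vanish as $\theta\to0$, so $I(\theta,z_\rho(\theta))=H(\theta)$.

Since $I$ is strictly increasing in $z$ beyond $z_\rho(\theta)$, we get $I(\theta,z)>H(\theta)$. This contradicts (A4) for small $\delta$. Thus $\|Z\|^2<z$ with high probability. Letting $z\downarrow z_\rho(\theta)$ and $\theta\uparrow\theta_*$ completes the proof. ∎

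## Appendix B: Detailed analysis of a ReLU branch

We prove Proposition 4.

**1. Small eigenvalues.** Let $e_k(P)$ be the sum of the principal $k\times k$ minors of $P$, and let $(N)_k=N(N-1)\cdots(N-k+1)$. If $G$ is Gaussian with entries of variance $1/N$, the Cauchy–Binet formula gives $\mathbb Ee_k(GMG^\top)=(N)_kN^{-k}e_k(M)$. Also $\mathbb Ee_k(2\Delta M\Delta)=e_k(M)$. Therefore

$$\frac{k!\,\mathbb Ee_k(P)}{N^k}=\Big(\frac{(N)_k}{N^k}\Big)^{m+2}\le e^{-mk(k-1)/2N}.$$

Let $r_t$ be the sum of the eigenvalues that do not exceed $t$. Choosing $k$ distinct such eigenvalues in turn shows that $k!\,e_k\ge(r_t-(k-1)t)_+^k$. Hence

$$\mathbb P(T\le t)=\frac{\mathbb Er_t}{N}\le\frac{(k-1)t}{N}+e^{-m(k-1)/2N}.\tag{B1}$$

Similarly, $r=\sum_{i\ge2}\lambda_i$ satisfies $r^2\le\sum_i\lambda_i(\operatorname{Tr}P-\lambda_i)=2e_2$. So

$$\mathbb Er/N\le e^{-m/2N}.\tag{B2}$$

**2. Trace moments.** Condition on the ranks $n_j$ of the $\Delta^j$, assumed positive, and put $n_0=n_{m+1}=N$. Define

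$$\beta=\prod_{j=1}^m\frac{2n_j}{N},\qquad s=\sum_{j=0}^{m+1}\frac1{n_j}.$$

We claim that for every $k\ge1$,

$$k^{k-2}\,e_{k-1}\Big(\frac N{n_0},\dots,\frac N{n_{m+1}}\Big)\le\frac{\mathbb E[\operatorname{tr}P^k\mid n]}{\beta^k}\le\frac{k^{k-1}}{k!}(Ns)^{k-1}e^{k(k-1)s},\tag{B3}$$

where $e_{k-1}$ is the elementary symmetric polynomial.

Conditionally, $\Pi/\sqrt\beta$ is a product of $n_j\times n_{j-1}$ Gaussian matrices with entries of variance $1/n_j$. For two pairings of $2k$ points, let $d(\pi,\pi')$ be $k$ minus the number of loops in their union. Wick's formula gives

$$\beta^{-k}\,\mathbb E[\operatorname{tr}P^k\mid n]=N^{k-1}\sum_{\pi_1,\dots,\pi_{m+1}}\ \prod_{j=0}^{m+1}n_j^{-d(\pi_j,\pi_{j+1})},$$

where $\pi_0$ and $\pi_{m+2}$ are fixed pairings that form a single loop.

A *flip* chooses two pairs and rejoins their four points in one of the two other ways. Let $\mathcal A$ be the adjacency matrix of the flip graph, which has degree $k(k-1)$. For any two pairs in the same loop, one of the flips splits that loop. So if $d(\pi,\pi')=d$, at least $d$ flips of $\pi$ lower $d$ by one. It follows that $(\mathcal A^d)_{\pi\pi'}\ge d!$, and hence $n^{-d}\le(e^{\mathcal A/n})_{\pi\pi'}$. The Wick sum is therefore at most $(e^{s\mathcal A})_{\pi_0\pi_{m+2}}$.

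To count walks we adapt the tree argument of [21]. Label the pairs of $\pi_0$ by $1,\dots,k$. At each flip, pass the two labels to the two new pairs by a fixed rule. A walk is then a sequence of edges on the labels, with a binary choice for each edge. It can end in a pairing that forms one loop with $\pi_0$ only if its edges contain a spanning tree. A walk of length $k-1$ along a spanning tree always ends in such a pairing.

There are $k^{k-2}$ spanning trees. There are $2^{k-1}(k-1)!$ one-loop endpoints, all equivalent by symmetry. Choosing the positions and the order of the tree edges, we find for walks of length $p$ that

$$(\mathcal A^p)_{\pi_0\pi_{m+2}}\le\binom p{k-1}k^{k-2}\big(k(k-1)\big)^{p-k+1},$$

with equality at $p=k-1$. Summing against $s^p/p!$ gives the upper bound in (B3). For the lower bound, keep only the chains in which $k-1$ steps are single flips and the remaining steps are trivial.

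**3. Statements 1–3.** Let $m=O(N)$, and let $\mathcal G$ be the event that $|2n_j/N-1|\le N^{-1/4}$ for all $1\le j\le m$. Hoeffding's inequality gives $\mathbb P(\mathcal G^c)\le2me^{-\sqrt N/2}$. On $\mathcal G$ we have $Ns\sim2m+2$.

The law of $T$ is a mixture, weighted by $\beta$, of conditional laws whose $k$-th moments are $\beta^{-1}\mathbb E[\operatorname{tr}P^{k+1}\mid n]$. Since $\mathbb E\beta=1$ and $\mathbb E\beta^2=(1+1/N)^m$, the event $\mathcal G^c$ has negligible weight.

For statement 1, (B3) gives $\mathbb E[\operatorname{tr}P^2;\mathcal G]=O(m)$, so $T/m$ is bounded in probability. Taking $k-1=\lceil KN/m\rceil$ in (B1) gives

$$\mathbb P(T\le\delta m)\le\delta(K+m/N)+e^{-K/2}.$$

This is arbitrarily small if we choose $K$ large and then $\delta$ small.

For statement 2, we have $\beta\to1$ in $L^2$ and $s\to0$ on $\mathcal G$. Since $m\to\infty$, both sides of (B3) are asymptotic to $\frac{k^{k-1}}{k!}(2m)^{k-1}$. The method of moments, applied to the conditional laws, gives the claim.

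For statement 3, apply Markov's inequality and (B3) with $k=\lceil\delta/2s\rceil$, using $k^{k-1}/k!\le e^k$:

$$\mathbb P\big(\|P\|>\beta e^{1+\delta}Ns\mid n\big)\le Ne^{-\delta^2/4s}.$$

Moreover $\log\beta\le\sum_j(2n_j/N-1)$, so $\mathbb P(\log\beta>\delta)\le e^{-\delta^2N/2m}$. On $\mathcal G$ we have $1/s\asymp N/m\gg\log N$. All three exceptional probabilities thus decay faster than any power of $N$.

**4. Statement 4.** Let $v$ in (11) be uniform and independent of $P$, with coordinates $u_i$ in an eigenbasis of $P$. Then $R=\sum_i\lambda_iu_i^2$. Define a probability measure $\widehat{\mathbb P}$ on triples $(P,v,i)$ by the density $\lambda_iu_i^2$.

Under $\widehat{\mathbb P}$, the variable $\lambda_i$ has the law of $T$, and $R$ has its size-biased law. The variable $Nu_i^2$ converges in law to $\chi_3^2$. By (B2),

$$\widehat{\mathbb P}(i\ne1)=\mathbb Er/N\to0,\qquad\widehat{\mathbb P}(R>2\lambda_1u_1^2)\le2\,\mathbb Er/N\to0.$$

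Hence $\log(T/N)-\log R$ is bounded in probability.

Size-biasing the product (11) size-biases each factor independently. For all $x\ge0$, each of

$$\big|x\log x-(x-1)-\tfrac12(x-1)^2\big|,\qquad\big|x\log^2x-(x-1)^2\big|,\qquad x|\log x|^3$$

is at most $C|x-1|^3$. Also $\mathbb E|\xi-1|^3=O(N^{-3/2})$. So the logarithm of a size-biased $\xi$ has mean $\omega_N\sim5/(2N)$, variance asymptotic to $5/N$, and third absolute moment $O(N^{-3/2})$. The single factor $\xi_0$ is negligible, and Lyapunov's central limit theorem gives the claim.

**5. Statement 5.** The mass of $\rho_N$ is $c$. By (12),

$$L\,\mathbb E\epsilon_1^2\le\frac{c^2}{L}e^{5(m+1)/N}.$$

We also have $\epsilon_1\le1$ and $\epsilon_1\le\frac1N+\frac{cr}{LN}$. So (B2) gives

$$L\,\mathbb E\epsilon_1^2\le c/N+ce^{-m/2N}.$$

The first bound tends to zero along subsequences where $m/N$ is bounded, and the second along subsequences where it diverges. ∎

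## Appendix C: Results for general activation functions

We prove Theorem 7. First fix $m$ and $L$, and let $N\to\infty$. Given the earlier layers, the entries of $h^{l,j}$ are i.i.d. centered Gaussians. By induction and the law of large numbers, their variance tends to $q^{l,j}$. The empirical law of $(\Delta^{l,j})^2$ therefore tends to the law of $d^{l,j}$.

In the forward pass, each weight matrix $W$ acts on a single vector, which is determined by the earlier layers. Let $u$ be its direction. With $W'$ an independent copy of $W$, put

$$\tilde W=W(1-uu^\top)+W'uu^\top.$$

Given the earlier layers, $\tilde W$ has the law of $W$ and is independent of $Wu$. The rest of the forward pass depends on $W$ only through $Wu$. So the matrices $\tilde W$ are independent of each other and of the whole forward pass.

Substitute them into (2), keeping the $\Delta^{l,j}$ unchanged. This changes $J$ by a matrix of rank at most $(m+1)L$, which is negligible when $N\gg mL$. Conditionally on the forward pass, the new branches $\tilde X_l$ are independent and bi-invariant.

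Independent Gaussian matrices are asymptotically free from each other and from bounded deterministic matrices [22]. So the conditional mean moments of $\frac Lc\tilde X_l^\top\tilde X_l$ converge, and their conditional variances vanish. The limiting law $\nu_l$ is the free multiplicative convolution of $m+1$ Marchenko–Pastur laws and the $m$ laws of $d^{l,j}/\mathbb Ed^{l,j}$.

These $2m+1$ laws have mean one and uniformly bounded supports, and their variances sum to $V_l+1$. The $S$-transform is multiplicative, so

$$\log S_{\nu_l}(\theta)=-(V_l+1)\theta+\cdots,$$

where each higher Taylor coefficient is $O(m)$. Lagrange inversion then gives, in agreement with [13],

$$\int t^k\,\nu_l(dt)=\frac1k[\theta^{k-1}]\,(1+\theta)^kS_{\nu_l}(\theta)^{-k}=\frac{k^{k-1}}{k!}V_l^{k-1}+O_k(m^{k-2}).$$

Let $T_l$ have law $t\,\nu_l(dt)$. Then $\mathbb ET_l=V_l+2$. If $m\to\infty$, then $T_l/V_l$ converges in law to $\eta$, uniformly in $l$.

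At fixed $m$ and $L$, the conditional cumulant measure tends, together with its mass, to $\frac cL\sum_l\operatorname{Law}(cT_l/L)$. The conditional value of $\sum_l\mathbb E\epsilon_l^2$ is asymptotically at most $c^2/L$.

Now let $L\to\infty$. If $\gamma=0$, the formula for $\mathbb ET_l$ shows that this measure tends to $c\delta_0$. If $0<\gamma<\infty$, then $m\to\infty$, and the limit is $c\cdot\operatorname{Law}(\gamma t)$ with $t\sim\eta$. If $\gamma=\infty$, the limit is $0$, because $\eta$ has no atom at the origin.

For $N$ growing sufficiently fast, the hypotheses of Theorem 1 therefore hold in probability over the forward pass. Applying that theorem conditionally, along almost surely convergent subsequences, completes the proof. ∎
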